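# Predicting from a Discretely Observed Curve: Minimax Regret in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Summary

In functional linear regression, a new curve seen through $M$ noisy measurements carries a prediction error of order $1/M$ even when the model is known. This error hides the cost of learning the model. We measure that cost by the regret against the best predictor that uses the same $M$ measurements. For $n$ training curves with $N$ measurements each, we determine the minimax regret up to constants, jointly in $n$, $N$ and $M$. The slope, eigenfunctions and noise variance are unknown, and no eigengap is assumed. As $M\to\infty$ the known rate for a fully observed new curve is recovered. For finite $M$ there is a further, two-dimensional term, which persists even if the slope is known. When $M=N$, the regret need not be monotone in $N$: it can fall polynomially below the rate for fully observed data and then rise back to it. A conditional expectation predictor attains the rate. By contrast, Monte Carlo integration has regret at least of order $1/M$, however large the training sample.

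*Some key words*: Best linear predictor; Conditional expectation; Minimax regret; Perturbation bound; Phase transition.

## 1. Introduction

Minimax theory for functional linear regression was first developed for fully observed curves (Cai & Hall, 2006; Hall & Horowitz, 2007). Zhou et al. (2023) showed that the ideal rates survive when each of $n$ curves is measured with noise at sufficiently many random times $N$. The sharp dependence on $N$ was then found by Yan & Yao (2026a) in a reproducing kernel framework, by Cai & Li (2026) for known eigenfunctions, and by Yan & Yao (2026b) for estimated principal components. The prediction loss in this theory is that of a user who sees the whole of the new curve.

Zhou et al. (2023, Theorem 4) also considered a new curve observed at $N$ points. They integrated it against the estimated slope by a Monte Carlo average and obtained an additional error of order $1/N$. Since this order cannot be improved, they turned to the fully observed new curve. However, an error of that order is also paid by someone who knows the model, so it says nothing about what the training data can achieve. We ask what lies beneath it: *how closely can one approach the best prediction that the new measurements permit?*

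That best prediction is the conditional expectation used by Yao et al. (2005). The closest analysis is that of Gajardo et al. (2021). They obtained upper bounds for estimated predictive distributions in sparse designs, and for estimated scores when $M$ grows slowly. Zhou et al. (2023, Remark 2) noted the absence of a regression theory for conditional expectations over a wide range of sampling rates. Regret against a predictor with the same incomplete information has been studied for finite-dimensional regression with missing values (Ayme et al., 2022). The effect of a wrong covariance on a linear predictor is also a classical topic in kriging (Stein, 1999). We know of no minimax result for the functional problem.

We make three contributions. First, we prove a perturbation bound for the best linear predictor that holds uniformly in $M$. Second, we construct a predictor based on this bound and prove a matching lower bound over all predictors, without logarithmic loss. Third, we describe the resulting phase transitions, which differ from those for the slope and for the covariance.

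Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the numbers $a,b,\kappa$ introduced below. We write $x\wedge y$ and $x\vee y$ for the minimum and maximum. The inner product of $\mathcal L^2[0,1]$ is $\langle x,y\rangle=x^{\rm T}y$, with norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Kernels are identified with their integral operators, and self-adjoint operators are ordered as quadratic forms.

## 2. Proposed methodology

### 2.1. Model setting and challenges

Let $X$ be a centred process on $[0,1]$ with continuous covariance $C$, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_k$. For independent copies $X_i$ of $X$ we observe
$$
Y_i=\langle X_i,\beta\rangle+e_i,\qquad X_{ij}=X_i(T_{ij})+\varepsilon_{ij}\qquad(i\le n,\ j\le N),
$$
together with the times $T_{ij}$. A further copy $X^*$ is observed through $(T_j,U_j)$ for $j\le M$, where $U_j=X^*(T_j)+\varepsilon_j$. Times are uniform on $[0,1]$. The errors are copies of centred variables $e$ and $\varepsilon$, with ${\rm var}(\varepsilon)=\sigma^2$. All curves, times and errors are independent, and $n,N,M\ge2$ unless stated otherwise.

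For a function $f$, let $f(T)$ be the vector with entries $f(T_j)$. The best linear predictor of $\theta_0=\langle X^*,\beta\rangle$ is
$$
\theta_M=w^{\rm T}U,\qquad w=w(C,\sigma^2,\beta)=\Sigma^{-1}(C\beta)(T),\qquad \Sigma=\{C(T_i,T_j)\}_{i,j\le M}+\sigma^2I. \tag{1}
$$
The *regret* of a predictor $\hat\theta$ is
$$
\mathcal R(\hat\theta)=E(\hat\theta-\theta_M)^2,
$$
where the expectation is over the training data and the new data. It equals the excess error $E(\hat\theta-\theta_0)^2-E(\theta_M-\theta_0)^2$ whenever $\hat\theta$ is linear in $U$. In the Gaussian model $\theta_M$ is the conditional expectation of $\theta_0$, and the equality holds for every predictor.

The weights in (1) depend on the whole covariance surface through the inverse of a random matrix of growing order. Bounds based on the uniform error of an estimated covariance deteriorate with $M$. The true sensitivity decreases with $M$, because the error in $\Sigma$ largely cancels the error in $C\beta$. Both the upper and the lower bound must capture this cancellation.

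### 2.2. Proposed method

Let $u_1=1$ and $u_k(t)=2^{1/2}\cos\{(k-1)\pi t\}$ for $k\ge2$. Define $\Lambda u_k=k^{-a}u_k$ and $C_{kl}=\langle Cu_k,u_l\rangle$, and let
$$
\mathcal C=\{C:\kappa^{-1}\Lambda\le C\le\kappa\Lambda\}.
$$
With $b$ denoting the smoothness of the slope, put
$$
d=M^{1/a},\quad K_1=(nN)^{1/(a+1)},\quad K_2=(nN^2)^{1/(2a+1)},\quad m=\big\lceil n^{1/(a+2b)}\wedge(nN)^{1/(2a+2b)}\big\rceil .
$$
Then
$$
m^{2a+2b}\asymp n(N\wedge m^a). \tag{2}
$$

Let $\Pi$ be the projection on ${\rm span}\{u_k:k\le d\}$. Set $\rho_k=M^{-1}\wedge k^{-a}$ and
$$
V(t)=C(t,t)+\sigma^2,\qquad \nu(t)=V(t)-(\Pi C\Pi)(t,t).
$$
We compare two covariance models by the squared Hilbert distance
$$
\mathcal D\{(C',\nu'),(C,\nu)\}=\sum_{k,l}\rho_k\rho_l(kl)^a(C'_{kl}-C_{kl})^2+\frac1M\|\nu'-\nu\|^2 .
$$
The pooled statistics
$$
\tilde g(f)=\frac1{nN}\sum_{i,j}Y_iX_{ij}f(T_{ij}),\qquad
\tilde C(f,h)=\frac1{nN(N-1)}\sum_i\sum_{j\ne l}X_{ij}X_{il}f(T_{ij})h(T_{il})
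$$
are unbiased for $\langle C\beta,f\rangle$ and $\langle Cf,h\rangle$. A subscript $(1)$ or $(2)$ denotes the same average over the first or second half of the subjects.

*Step 1: covariance.* Let $C^\circ_{kl}=\tilde C(u_k,u_l)$ if $(k\vee l)(1+k^a/N)(1+l^a/N)\le n$, and let $C^\circ_{kl}=0$ otherwise. With $\pi_t=\sum_{k\le d}u_k(t)u_k$, define
$$
\tilde V=\sum_{k\le\lceil K_1\rceil}\Big\{\frac1{nN}\sum_{i,j}X_{ij}^2u_k(T_{ij})\Big\}u_k,\qquad \nu^\circ(t)=\tilde V(t)-\tilde C(\pi_t,\pi_t).
$$
Choose $(\hat C,\hat\sigma^2)\in\mathcal C\times[\kappa^{-1},\kappa]$ so that the associated pair $(\hat C,\hat\nu)$ is closest to $(C^\circ,\nu^\circ)$ in $\mathcal D$.

*Step 2: principal components.* Let $q_l=l^a\wedge(m^{2a}l^{-a})$ and $\|\Delta\|_*^2=\sum_{k,l}k^{-a}q_l\Delta_{kl}^2$. Let $\check C\in\mathcal C$ be closest in this norm to the array $\tilde C_{(1)}(u_k,u_l)$. Denote its eigenfunctions by $\check\phi_k$, and put $F={\rm span}(\check\phi_1,\ldots,\check\phi_m)$.

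*Step 3: slope.* For a sufficiently large constant $B=B(a,b,\kappa)$, let $\hat\beta$ minimize
$$
\sum_{k\le m}(k^a\wedge M)\{\tilde g_{(2)}(\check\phi_k)-\tilde C_{(2)}(\check\phi_k,f)\}^2
$$
over $f\in F$ with $\|\Lambda^{-1/2}f\|\le B$.

The proposed predictor is $\hat\theta=w(\hat C,\hat\sigma^2,\hat\beta)^{\rm T}U$.

*Remark 1.* The constraint sets in Steps 1 and 2 are convex and compact under entrywise convergence. The distances are continuous on them by dominated convergence. Hence the projections exist, and neither increases the distance to the truth.

*Remark 2.* Unbiased pooled statistics of this form are used by Yan & Yao (2026a,b). Estimating the principal components on a separate half of the sample follows Zhou et al. (2023). The same $\hat C$ is used in both factors of (1) in order to preserve the cancellation described above.

## 3. Theoretical results

Fix $a\ge2$, $b>(a+1)/2$ and $\kappa\ge3$. Let $\mathcal P$ be the set of models satisfying the following conditions.

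*Condition 1.* The covariance $C$ belongs to $\mathcal C$, and $\kappa^{-1}\le\sigma^2\le\kappa$.

*Condition 2.* For all $k$, $|\langle\beta,\phi_k\rangle|\le\kappa k^{-b}$.

*Condition 3.* For all $f$ and $t$, $E\langle X,f\rangle^4\le\kappa\langle Cf,f\rangle^2$ and $EX(t)^4\le\kappa C(t,t)^2$. Moreover $E\varepsilon^4\le\kappa\sigma^4$ and $Ee^4\le\kappa$.

Condition 1 is a link condition, in the spirit of Cardot & Johannes (2010). It implies $\kappa^{-1}k^{-a}\le\lambda_k\le\kappa k^{-a}$, but leaves the eigenfunctions unknown and allows ties. With $a=2$ it covers the stationary Ornstein–Uhlenbeck process. It replaces the eigengap and derivative conditions of Zhou et al. (2023), and our minimax statements refer to this class. Condition 2 is their condition on the slope, with a weaker restriction on $b$. It implies $\|\Lambda^{-1/2}\beta\|\asymp\|C^{-1/2}\beta\|\lesssim1$.

We first separate the unavoidable part of the $1/M$ error from the avoidable part.

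**Theorem 1.** *Under Conditions 1 and 2,*
$$
E(\theta_M-\theta_0)^2=\sigma^2\|\beta\|^2/M+O(M^{-2+1/a}).
$$
*For a fixed model with $\beta\neq0$, as $M\to\infty$,*
$$
M\inf_{f\in\mathcal L^2}\mathcal R\Big\{\frac1M\sum_jf(T_j)U_j\Big\}\to\tau=E\int\{X(t)\beta(t)-\langle X,\beta\rangle\}^2\,{\rm d}t>0 .
$$

Thus a Monte Carlo rule has regret at least $\{\tau+o(1)\}/M$, whatever estimator of the slope is inserted into it. The next result is the perturbation bound on which our construction rests.

**Theorem 2.** *Let $(C,\sigma^2)$ and $(C',\sigma'^2)$ satisfy Condition 1, and let $\|\Lambda^{-1/2}\beta'\|\le B$. If the true parameters are $(C,\sigma^2,\beta)$, then*
$$
\mathcal R\{w(C',\sigma'^2,\beta')^{\rm T}U\}\lesssim\mathcal D\{(C',\nu'),(C,\nu)\}+\ell(\beta'-\beta),
$$
*where $\ell(\delta)=\langle C\delta,(C+M^{-1}I)^{-1}C\delta\rangle$.*

No smallness assumption is needed, and the constant does not depend on $M$. The squared error in a fixed entry of $C$ has weight of order $M^{-2}$. Entries with both frequencies above $M^{1/a}$ have weight one.

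Define
$$
R_C=\min\Big\{M^{-2+1/a},\ (nN^2)^{-\frac{2a-1}{2a+1}}+M^{-1+1/a}(nN)^{-\frac a{a+1}}\Big\},
$$
$$
R_\beta=\frac1n\Big(m\wedge M^{1/a}+m\,\frac{M\wedge m^a}{N\wedge m^a}\Big).
$$
The next two theorems form our main result.

**Theorem 3.** *Suppose that $a>2$, or that $a=2$ and $M\ge N$. The proposed predictor satisfies*
$$
\sup_{\mathcal P}\mathcal R(\hat\theta)\lesssim R_C+R_\beta .
$$

**Theorem 4.** *For all $n,N,M\ge2$,*
$$
\inf_{\tilde\theta}\sup_{\mathcal P}\mathcal R(\tilde\theta)\gtrsim R_C+R_\beta,
$$
*where the infimum is over all measurable functions of the training data and the new data. The lower bound $R_C$ holds over Gaussian models with $\beta$ and $\sigma^2$ known. The lower bound $R_\beta$ holds over Gaussian models with $C$ and $\sigma^2$ known.*

In the remaining case, $a=2$ and $M<N$, our upper bound has the extra term $M^{-1}(nN)^{-2/3}\log^2(nN)$. There the rate is determined only up to a logarithmic factor.

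As $M\to\infty$, $R_C$ vanishes, and by (2) $R_\beta$ becomes of order
$$
n^{-(a+2b-1)/(a+2b)}+(nN)^{-(a+2b-1)/(2a+2b)}.
$$
This is the prediction rate of Yan & Yao (2026b), obtained here in expectation and without eigengaps.

For finite $M$, the term in $nN^2$ is the rate for estimating a bivariate function of smoothness $a-1/2$. Yan & Yao (2026b) proved that rates of this form are minimax for the covariance itself. Theorem 4 shows that the same price can be necessary to predict one known linear functional of the curve. The term in $nN$ comes from correlations between the low and high frequencies of $X$. It matters only when the new curve is sparser than the training curves.

The case $M=N$ is the setting of Zhou et al. (2023).

**Corollary 1.** *If $M=N$, the minimax regret is of order*
$$
(nN^2)^{-\frac{2a-1}{2a+1}}+\frac1n\min\Big\{(nN)^{\frac1{2a+2b}},\ n^{\frac1{a+2b}}\Big\}. \tag{3}
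$$
*Put*
$$
\gamma_0=\frac{4b-1}{2(2a-1)(a+2b)},\qquad \gamma_1=\frac{2a+4b-1}{4(a+b)(2a-1)+2a+1},\qquad\gamma_2=\frac a{a+2b}.
$$
*Then (3) is at most of the ideal order $n^{-(a+2b-1)/(a+2b)}$ if and only if $N\gtrsim n^{\gamma_0}$.*

*If $b<a^2-a/2+1/4$, then $\gamma_0<\gamma_1<\gamma_2$. In that case the order of the regret decreases until $N\asymp n^{\gamma_1}$, where it is polynomially smaller than the ideal order. It then increases until $N\asymp n^{\gamma_2}$, and is constant thereafter.*

The threshold $\gamma_0$ is always below $1/(2a-1)\le1/3$. The rise after $n^{\gamma_1}$ is possible because the benchmark improves with $N$. A denser new curve makes $\theta_M$ less sensitive to the covariance, but lets it exploit more components of the slope.

Suppose that $\beta\ne0$, $N\to\infty$ and $N=o\{n^{(a+2b-1)/(a+2b)}\}$. Then (3) is $o(1/N)$, so the total error of $\hat\theta$ is asymptotic to $\sigma^2\|\beta\|^2/N$. By Theorem 1, Monte Carlo rules have constant at least $\sigma^2\|\beta\|^2+\tau$.

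**Corollary 2.** *If $a>2$ and $M$ is bounded, the minimax regret is of order $1/n$ if and only if $N\gtrsim n^{1/a}$.*

*Remark 3.* Monotonicity also fails at the sparse end. For $N=M=1$, regret $O\{n^{-a/(a+1)}\}$ is attainable, with an extra factor $\log^2n$ if $a=2$; see §S3. This is polynomially smaller than the minimax regret $n^{-(2a-1)/(2a+1)}$ for $N=M=2$.

The proofs proceed as follows. We show that deleting one measurement changes the other optimal weights by only $O_p(M^{-3/2})$. A leave-one-out argument then gives Theorem 2, and Theorem 3 follows from second-moment bounds. For Theorem 4 we apply a van Trees inequality directly to the predictor. Its test statistics detect how the weight of one measurement depends on the time of another.

## 4. Numerical examples

For $M=N\asymp n^\gamma$, write the order of (3) as $n^{-s(\gamma)}$. Table 1 gives exact values computed from Corollary 1. The first row has the decay exponents used in the simulations of Zhou et al. (2023).

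Table 1: *Exponents of the minimax regret when $M=N\asymp n^\gamma$*

| $(a,b)$ | $s(0)$ | $\gamma_0$ | $\gamma_1$ | $s(\gamma_1)$ | $\gamma_2$ | Ideal exponent |
|---|---|---|---|---|---|---|
| (2, 3) | 3/5 | 11/48 | 3/13 | 57/65 | 1/4 | 7/8 |
| (3, 4) | 5/7 | 3/22 | 1/7 | 45/49 | 3/11 | 10/11 |
| (4, 5) | 7/9 | 19/196 | 3/29 | 245/261 | 2/7 | 13/14 |
| (2, 4) | 3/5 | 1/4 | – | – | 1/5 | 9/10 |

In the first three rows $s(\gamma_1)$ exceeds the ideal exponent, though only slightly. In the last row the order is monotone, and the covariance delays the ideal rate beyond the slope transition $\gamma_2$. We have not studied finite-sample performance or data-driven choices of $a$, $b$ and $\kappa$.

## Supplementary material

### S1. Auxiliary lemmas

Write $s=\sigma^2$ and $C=\Lambda^{1/2}A\Lambda^{1/2}$, so that $\kappa^{-1}I\le A\le\kappa I$. Let $\psi(t)=\sum_kk^{-a/2}u_k(t)u_k$ and $\psi_i=\psi(T_i)$. Then $\sup_t\|\psi(t)\|\lesssim1$ and $E\psi_i\psi_i^{\rm T}=\Lambda$. Let $\Psi$ have rows $\psi_i^{\rm T}$, and put
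$$
S=\Psi^{\rm T}\Psi,\qquad P=(sA^{-1}+S)^{-1}.
$$

In this section the slope is $\beta=\Lambda^{1/2}z$ with $\|z\|\lesssim1$, and $M=1$ is allowed. Put $v=\Lambda z$. Since $\Sigma=\Psi A\Psi^{\rm T}+sI$,
$$
w=\Psi Pv,\qquad r:=v-\Psi^{\rm T}w=sA^{-1}Pv,\qquad sw=\Psi Ar .
$$
Thus $w_i=f(T_i)$, where $f(t)=\psi(t)^{\rm T}Pv$. A subscript $J$ means that only the times indexed by $J$ are used, and a subscript $-i$ means that $T_i$ is deleted. From $P_{-i}^{-1}Pv=v-w_i\psi_i$ we obtain
$$
Pv=P_{-i}v-w_iP_{-i}\psi_i. \tag{4}
$$

We use the following standard fact (Pinelis, 1994). For at most $M$ independent Hilbert-space vectors of norm at most $c$, the centred sum has $L^p$ norm at most $C_pcM^{1/2}$.

**Lemma 1.** *There is a function $\Xi\ge1$ of $(T_i)_{i\ge3}$, each of whose moments is bounded uniformly in $M$, such that for every $J\supset\{3,\ldots,M\}$,*
$$
\sup_t|f_J(t)|\le\Xi/M,\qquad \sup_{t,t'}|\psi(t)^{\rm T}P_J\psi(t')|\le\Xi M^{-1/2}.
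$$
*Moreover, with $\zeta=(P^{-1}-M\Lambda)z$,*
$$
E\,\zeta^{\rm T}P\zeta\lesssim d,\qquad E|w-\beta(T)/M|^2\lesssim d/M^2 .
$$

*Proof.* Let $G_x=xI+M\Lambda$ for $x\ge1$, and let $S_0=\sum_{i\ge3}\psi_i\psi_i^{\rm T}$. Since $a\ge2$,
$$
\|G_x^{-1/2}\psi(t)\|^2\le\frac2M\sum_k\Big(1\wedge\frac{M}{xk^a}\Big)\lesssim(Mx)^{-1/2}.
$$
For $x=1$ the same sum gives the bound $d/M\le M^{-1/2}$, up to a constant.

It follows that the Hilbert–Schmidt norm of $G_x^{-1/2}(S_0-ES_0)G_x^{-1/2}$ has $L^p$ norm at most $C_px^{-1/2}$. If this norm is at most $1/4$ and $x\ge8$, then
$$
xI+S_0\ge\tfrac34G_x-2\Lambda\ge\tfrac12G_x,
$$
and so $G_1\le2x(I+S_0)$. By Markov's inequality, the least $\Gamma$ with $G_1\le\Gamma(I+S_0)$ therefore has bounded moments of all orders. Also $P_J\lesssim\Gamma G_1^{-1}$.

Put $\zeta_J=(P_J^{-1}-M\Lambda)z$, so that $MP_Jv=z-P_J\zeta_J$. The vector $\zeta_J$ differs from $(S_0-ES_0)z$ by a vector of bounded norm. Hence $\|G_1^{-1/2}\zeta_J\|\le d^{1/2}Z$, where $Z$ depends only on $(T_i)_{i\ge3}$ and has bounded moments. Consequently
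$$
M|f_J(t)|\lesssim1+\Gamma Zd M^{-1/2}\le1+\Gamma Z,\qquad |\psi(t)^{\rm T}P_J\psi(t')|\lesssim\Gamma M^{-1/2},\qquad \zeta^{\rm T}P\zeta\lesssim\Gamma Z^2d .
$$
Finally, $w-\beta(T)/M=-\Psi P\zeta/M$ and $PSP\le P$. ∎

**Lemma 2.** *For each fixed $x=\sum_lx_lu_l$, $E(x^{\rm T}r)^2\lesssim M^{-1}\sum_l\rho_lx_l^2$.*

*Proof.* For a fixed function $\varphi$, put $h(f,t)=\varphi(t)f(t)-\int\varphi f$. We first show that
$$
E\Big\{\sum_ih(f,T_i)\Big\}^2\lesssim\|\varphi\|^2/M. \tag{5}
$$
The argument is the second-moment method for stable algorithms (Bousquet & Elisseeff, 2002; Feldman & Vondrák, 2018).

By (4) and Lemma 1, each successive deletion of $T_1$ or $T_2$ changes $f$ by at most $\Xi^2M^{-3/2}$ in supremum norm. The variable $\Xi$ is independent of $(T_1,T_2)$. By exchangeability, replacing each $h(f,T_i)$ by $h_i=h(f_{-i},T_i)$ therefore changes the sum by $O(M^{-1/2}\|\varphi\|)$ in $L^2$. Also $Eh_i^2\lesssim\|\varphi\|^2/M^2$.

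For $i=1,2$, let $h_i'=h(f_{-1,-2},T_i)$. Both $h_i$ and $h_i'$ have mean zero given all times other than $T_i$. Moreover, $h_1'$ does not involve $T_2$, and $h_2'$ does not involve $T_1$. Hence
$$
Eh_1h_2=E(h_1-h_1')(h_2-h_2')\lesssim\|\varphi\|^2/M^3,
$$
which proves (5).

Now let $y=s(sA^{-1}+M\Lambda)^{-1}A^{-1}x$ and $\varphi=\Lambda^{1/2}y$. Then
$$
x^{\rm T}r=y^{\rm T}\{v-(S-M\Lambda)Pv\}=y^{\rm T}v-\sum_ih(f,T_i).
$$
The vector $y$ minimizes $s(x-y)^{\rm T}A^{-1}(x-y)+My^{\rm T}\Lambda y$. Evaluating this criterion at $(I-\Pi)x$ shows that
$$
\|x-y\|^2+M\|\varphi\|^2\lesssim M\sum_l\rho_lx_l^2.
$$
The first-order condition gives $y^{\rm T}v=M^{-1}sz^{\rm T}A^{-1}(x-y)$. Together with (5), these bounds prove the lemma. ∎

**Lemma 3.** *Let $[f]=\langle\Lambda f,f\rangle+\|f\|^2/N$. Then ${\rm var}\,\tilde g(f)\lesssim[f]/n$ and ${\rm var}\,\tilde C(f,h)\lesssim[f][h]/n$.*

*Proof.* Given $X_1$, the variables $X_{1j}f(T_{1j})$ are independent. They have mean $\langle X_1,f\rangle$ and variance at most $\int(X_1^2+s)f^2$. Put
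$$
Z_f=\langle X_1,f\rangle^2+N^{-1}\int(X_1^2+s)f^2.
$$
Condition 3 gives $EZ_f^2\lesssim[f]^2$.

Expand each factor about its conditional mean. The first subject's term in the average $\tilde C(f,h)$ then has conditional second moment $O(Z_fZ_h)$. Its term in $\tilde g(f)$ has second moment at most $E(Y_1^2Z_f)$. The Cauchy–Schwarz inequality completes the proof. ∎

### S2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Given the times, the mean squared error of $\theta_M$ is $sv^{\rm T}Pv$. Since $Mv=P^{-1}z-\zeta$,
$$
M^2v^{\rm T}Pv=z^{\rm T}P^{-1}z-2z^{\rm T}\zeta+\zeta^{\rm T}P\zeta .
$$
By Lemma 1 the expectation of the right-hand side is $M\|\beta\|^2+O(d)$. This proves the first assertion.

The Monte Carlo rule with weight function $f$ has mean squared error
$$
\langle C(f-\beta),f-\beta\rangle+Q(f)/M,\qquad Q(f)=\int Vf^2-\langle Cf,f\rangle\ge s\|f\|^2 .
$$
The minimum is at most $Q(\beta)/M$. The minimizers $f_M$ are therefore bounded in $\mathcal L^2$, and $C^{1/2}(f_M-\beta)\to0$. Since $C$ is injective, $f_M\to\beta$ weakly. By weak lower semicontinuity of $Q$, $M$ times the minimum tends to $Q(\beta)=s\|\beta\|^2+\tau$. Subtracting the error of $\theta_M$ gives the stated limit.

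If $\tau=0$, the restriction of $X$ to $\{\beta\ne0\}$ would lie in a one-dimensional space. This contradicts the injectivity of $C$. ∎

*Proof of Theorem 2.* We change the slope first, and then the covariance model.

*The slope.* The weights are linear in the slope. With $\delta=\beta'-\beta$, the change has squared size
$$
E\{w(C,s,\delta)^{\rm T}U\}^2=\delta^{\rm T}\Lambda^{1/2}(A-sEP)\Lambda^{1/2}\delta .
$$
Operator convexity of inversion gives $EP\ge(sA^{-1}+M\Lambda)^{-1}$. By the Woodbury identity, the display is at most $\langle C\delta,(C+sM^{-1}I)^{-1}C\delta\rangle\lesssim\ell(\delta)$.

*The covariance.* Use the notation of §S1 with slope $\beta'$. Let $w'=w(C',s',\beta')$, $D=A'-A$ and $\bar\Pi=I-\Pi$. The first sum in $\mathcal D$ equals $\sum\rho_k\rho_lD_{kl}^2$. From $sw=\Psi Ar$,
$$
\Sigma'(w'-w)=\Psi Dr-(s'-s)w=\Psi\Pi Dr+y,\qquad y_i=\psi_i^{\rm T}\bar\Pi Dr-(s'-s)w_i .
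$$
Both $\Sigma$ and $\Sigma'$ are comparable to $I+\Psi\Psi^{\rm T}$. Hence
$$
(w'-w)^{\rm T}\Sigma(w'-w)\lesssim\|\Pi Dr\|^2+|y|^2 .
$$
Lemma 2, applied to the rows of $D$, gives $E\|\Pi Dr\|^2\lesssim\mathcal D$. It remains to show that $MEy_1^2\lesssim\mathcal D$.

By (4), $r=r_{-1}-w_1x$, where
$$
x=sA^{-1}P_{-1}\psi_1=\psi_1-\sum_{j\ge2}c_j\psi_j,\qquad c_j=\psi_j^{\rm T}P_{-1}\psi_1 .
$$
Here $\|x\|\lesssim1$ and $\sum_jc_j^2\le\psi_1^{\rm T}P_{-1}\psi_1\lesssim1$. By the definition of $\nu$,
$$
y_1=\psi_1^{\rm T}\bar\Pi Dr_{-1}-w_1\Big\{(\nu'-\nu)(T_1)+\psi_1^{\rm T}\bar\Pi D\Pi(x-2\psi_1)-\sum_{j\ge2}c_j\psi_1^{\rm T}\bar\Pi D\bar\Pi\psi_j\Big\}.
$$

The vector $r_{-1}$ is independent of $T_1$. Lemma 2 for $M-1$ points therefore gives
$$
ME(\psi_1^{\rm T}\bar\Pi Dr_{-1})^2\lesssim\sum_{k>d}\sum_lk^{-a}\rho_lD_{kl}^2\le\mathcal D .
$$
The square of the expression in braces is at most a constant times
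$$
(\nu'-\nu)^2(T_1)+\|\Pi D\bar\Pi\psi_1\|^2+\sum_{j\ge2}(\psi_1^{\rm T}\bar\Pi D\bar\Pi\psi_j)^2 .
$$
Multiply by $Mw_1^2$ and take expectations. By exchangeability we may set $j=2$ in each summand. Since $|w_1|\le\Xi/M$ and $\Xi$ is independent of $(T_1,T_2)$, the result is at most a constant times
$$
\frac1M\|\nu'-\nu\|^2+\frac1M\sum_{k>d\ge l}k^{-a}D_{kl}^2+\sum_{k,l>d}(kl)^{-a}D_{kl}^2\le\mathcal D .\qquad∎
$$

### S3. Proof of Theorem 3

Apply Theorem 2 conditionally on the training data. Since $R_\beta\ge1/n$, the next two lemmas complete the proof.

**Lemma 4.** *Under the assumptions of Theorem 3, $E\,\mathcal D\{(\hat C,\hat\nu),(C,\nu)\}\lesssim R_C+1/n$.*

*Proof.* By Remark 1 it suffices to bound the error of $(C^\circ,\nu^\circ)$.

*The array.* Put $v_{kl}=(1+k^a/N)(1+l^a/N)/n$. Consider a block $k\in[K,2K)$, $l\in[L,2L)$, where $L\le K$ are powers of two.

By Lemma 3, a retained estimate of $A_{kl}=(kl)^{a/2}C_{kl}$ has variance $O(v_{KL}\wedge K^{-1})$. An entry can be discarded only if $Kv_{KL}\gtrsim1$. The squared entries of $A$ in the block sum to at most $\kappa^2L$. By symmetry, the expected first sum in $\mathcal D$ is therefore at most a constant times the dyadic sum
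$$
\sum_{L\le K}\rho_K\rho_LL\,(1\wedge Kv_{KL}). \tag{6}
$$

Since $\sum_{L\le K}L\rho_L\lesssim(K\wedge d)/M$, the sum (6) is $O(d/M^2)$. For a second bound, use $nv_{KL}\lesssim1+K^a/N+(KL)^a/N^2$. The first term contributes $O(1/n)$. The second contributes at most a constant times
$$
\sum_LL\rho_L\sum_K\Big(K^{-a}\wedge\frac K{nN}\Big)\lesssim d^{1-a}K_1^{-a}.
$$
The third contributes at most a constant times
$$
\sum_{L\le K}\Big(K^{-a}L^{1-a}\wedge\frac{KL}{nN^2}\Big)\lesssim\sum_{L\le K_2}K_2^{1-2a}\Big(\frac L{K_2}\Big)^{1/(a+1)}+\sum_{L>K_2}L^{1-2a}\lesssim K_2^{1-2a}.
$$
Thus (6) is $O(R_C+1/n)$.

*The variance function.* The statistic $\tilde C(\pi_t,\pi_t)$ is unbiased for $(\Pi C\Pi)(t,t)$. By Lemma 3 its variance is $O(d^2/n)=O(M/n)$. It therefore contributes $O(1/n)$ to $\mathcal D$.

Let $J=\lceil K_1\rceil$. Conditioning on the curves and using Bessel's inequality gives
$$
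E\|\tilde V-E\tilde V\|^2\lesssim1/n+J/(nN).
$$
For the bias, write $\psi=\psi^-+\psi^+$, where $\psi^-$ contains the first $\lceil J/2\rceil$ coordinates. The function $s+(\psi^-)^{\rm T}A\psi^-$ lies in ${\rm span}(u_1,\ldots,u_J)$. The function $(\psi^+)^{\rm T}A\psi^+$ is uniformly $O(J^{1-a})=O(J^{-a/2})$. Expanding $\psi^-$ in coordinates shows that the cross term has $\mathcal L^2$ norm $O(J^{-a/2}\sum_{l\le J}l^{-a/2})$. Hence
$$
E\|\tilde V-V\|^2\lesssim1/n+K_1^{-a}, \tag{7}
$$
with a factor $\log^2(nN)$ on the last term if $a=2$.

Suppose that $a>2$. If $K_1\ge d$, then $M^{-1}K_1^{-a}\le R_C$. If $K_1<d$, then $M^{-1}K_1^{-a}\le K_1^{-2a}\le1/n$.

Suppose that $a=2$ and $M\ge N$. The corresponding term is then $O\{M^{-1}(nN)^{-3/5}\}$. The quantity in braces is at most $(nN^2)^{-3/5}$. By Young's inequality it is also at most $M^{-3/2}+1/n$. It is therefore at most $R_C+1/n$. ∎

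The bound (7) also holds for $N=1$, and this proves Remark 3. Indeed, for $M=1$ the optimal weight is $(C\beta)(T_1)/V(T_1)$. Since $\|\Lambda^{-1/2}C\beta\|\lesssim1$, the series $\sum_{k\le J}\tilde g(u_k)u_k$ estimates $C\beta$ with mean squared error $O(J/n+J^{-a})$. Dividing it by $\tilde V\vee\kappa^{-1}$ gives the required weight.

**Lemma 5.** $E\,\ell(\hat\beta-\beta)\lesssim R_\beta$.

*Proof.* Let $\check\Pi$ be the orthogonal projection on $F$, and put $O=I-\check\Pi$ and $\Delta=\check C-C$. We use repeatedly that $C$, $\check C$ and $\Lambda$ are comparable, as are their inverses.

*Approximation by $F$.* By Remark 1, Lemma 3 and (2),
$$
E\|\Delta\|_*^2\lesssim(m+m^{a+1}/N)/n\asymp m^{1-a-2b}.
$$
Let $\beta_1$ be the component of $\beta$ on the eigenvalues $\lambda_k\ge2\kappa m^{-a}$. The remaining eigenvalues have indices $k\gtrsim m$, so $\|\beta-\beta_1\|^2\lesssim m^{1-2b}$.

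We have $\|\check CO\|_{\rm op}\le\kappa m^{-a}$. Iterating the identity $Ox=\check COC^{-1}x-O\Delta C^{-1}x$ gives the convergent series
$$
O\beta_1=-\sum_{p\ge0}(\check CO)^pO\Delta C^{-p-1}\beta_1 .
$$
Put $x_p=(2\kappa m^{-a})^pC^{-p-1}\beta_1$. Then
$$
\sum_l\langle x_p,u_l\rangle^2/q_l\lesssim\|C^{1/2}x_p\|^2+m^{-2a}\|C^{-1/2}x_p\|^2\lesssim\|C^{-1/2}\beta\|^2\lesssim1 .
$$
By the Cauchy–Schwarz inequality,
$$
\|\check C^{1/2}O\beta_1\|\lesssim\sum_p2^{-p}\|\Lambda^{1/2}\Delta x_p\|\lesssim\|\Delta\|_*.
$$
Therefore
$$
E\|C^{1/2}O\beta\|^2\lesssim m^{1-a-2b}. \tag{8}
$$

Let $\beta_F$ be the projection of $\beta$ on $F$ for the inner product $\langle C\cdot,\cdot\rangle$. Then $\beta_F-\check\Pi\beta$ is the corresponding projection of $O\beta$. Hence
$$
\|\check C^{-1/2}(\beta_F-\check\Pi\beta)\|\lesssim m^a\|\check C^{1/2}O\beta\|\lesssim\|\check C^{-1/2}\beta\|\lesssim1 .
$$
Thus $\beta_F$ is feasible in Step 3 when $B$ is large enough.

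*Reduction to $m$ coordinates.* Put
$$
\|x\|_F^2=\sum_{k\le m}(k^a\wedge M)\langle x,\check\phi_k\rangle^2,\qquad \omega=1\wedge Mm^{-a}.
$$
For $k>m$ we have $k^a\wedge M\le\omega k^a$, so
$$
\ell(\delta)\lesssim\|C\delta\|_F^2+\omega\langle C\delta,\delta\rangle .
$$
For $\delta=\beta_F-\beta$ the first term vanishes. By (8) and (2),
$$
E\ell(\beta_F-\beta)\lesssim\omega m^{1-a-2b}\lesssim R_\beta.
$$
For $\delta\in F$, the Cauchy–Schwarz inequality gives $\langle C\delta,\delta\rangle\lesssim\sum_{k\le m}k^a\langle C\delta,\check\phi_k\rangle^2$. Since $\omega k^a\le k^a\wedge M$ for $k\le m$, it follows that $\ell(\delta)\lesssim\|C\delta\|_F^2$ on $F$.

*Stochastic error.* For every feasible $f$, the square root of the criterion in Step 3 differs from $\|C(\beta_F-f)\|_F$ by at most $Z$, where
$$
Z^2=2\sum_{k\le m}(k^a\wedge M)\Big[\{\tilde g_{(2)}(\check\phi_k)-\langle C\beta,\check\phi_k\rangle\}^2+B^2\sum_ll^{-a}\{\tilde C_{(2)}(\check\phi_k,u_l)-\langle Cu_l,\check\phi_k\rangle\}^2\Big].
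$$
Hence $\|C(\hat\beta-\beta_F)\|_F\le2Z$. Applying Lemma 3 conditionally on the first half of the sample gives
$$
EZ^2\lesssim\frac1n\sum_{k\le m}(k^a\wedge M)\Big(k^{-a}+\frac1N\Big)\lesssim\frac1n\Big\{m\wedge d+\frac{m(M\wedge m^a)}N\Big\}\le R_\beta.\qquad∎
$$

### S4. Proofs of Theorem 4 and the corollaries

All models in the proof of Theorem 4 are Gaussian, with standard normal $e$ and $\varepsilon$. They therefore satisfy Condition 3. We use a form of the van Trees inequality (Gill & Levit, 1995) in which the target depends on the new observation.

Let a finite-dimensional parameter $\vartheta=(\vartheta_\alpha)$ have a compactly supported Lipschitz prior density $\pi$, and put $J_\pi=E|\nabla\log\pi|^2$. Let $J_1$ bound the trace of the Fisher information of one training subject. Let $\dot l_\alpha$ be the scores of the new observation $(T,U)$. Let $W_\alpha$ be functions of $(T,U)$, linear in $U$ with bounded coefficients, such that $E_\vartheta(\sum c_\alpha W_\alpha)^2\le H|c|^2$ for all $c$ and $\vartheta$.

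**Lemma 6.** *With expectations that include the prior, every predictor satisfies*
$$
E(\tilde\theta-\theta_M)^2\ge\frac{(E\sum_\alpha W_\alpha\partial_\alpha\theta_M)^2}{3\{H(J_\pi+nJ_1)+E(\sum_\alpha W_\alpha\dot l_\alpha)^2\}} .
$$

*Proof.* We may assume that the left-hand side is finite. Let $p_\vartheta$ be the density of all the data. Integration by parts in $\vartheta$ gives
$$
E\Big\{(\tilde\theta-\theta_M)\sum_\alpha W_\alpha\partial_\alpha\log(\pi p_\vartheta)\Big\}=E\sum_\alpha W_\alpha\partial_\alpha\theta_M .
$$
Apply the Cauchy–Schwarz inequality, and split the score into its prior, training and new parts. Given $\vartheta$, the first two parts are independent of the $W_\alpha$. ∎

*Proof of the bound $R_C$.* Take integers $K\ge L\ge c_0d$, where $c_0\ge1$ is a large constant. Let $k$ range over $(2K,3K]$ and $l$ over $(L,2L]$. Set $\beta=1$ and
$$
C_\vartheta=\Lambda+\sum_{k,l}\vartheta_{kl}(u_ku_l^{\rm T}+u_lu_k^{\rm T}),\qquad\|\vartheta\|_{\rm op}\le\eta=\tfrac12(6KL)^{-a/2}.
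$$
Then $\Lambda/2\le C_\vartheta\le3\Lambda/2$, $C_\vartheta\beta=1$ and $\phi_1=\beta$. So Conditions 1 and 2 hold.

*The prior.* Let $\vartheta$ first have independent $N\{0,\eta^2/(64K)\}$ entries. Gordon's bound states that a standard Gaussian $K\times L$ matrix has expected operator norm at most $K^{1/2}+L^{1/2}$ (Davidson & Szarek, 2001). Hence $\|\vartheta\|_{\rm op}\le\eta/2$ with probability at least $1/2$.

Multiply this density by $\chi^2(\|\vartheta\|_{\rm op}/\eta)$, where $\chi(x)=1\wedge(2-2x)_+$, and normalize to obtain $\pi$. The normalizing constant is at least $1/2$, and the operator norm is 1-Lipschitz. Therefore
$$
J_\pi\lesssim K^2L/\eta^2\lesssim K(KL)^{a+1}.
$$

*The training information.* Let $\Sigma_+$ be the covariance of one subject's measurements and response, given the times. Its derivative in $\vartheta_{kl}$ is $x_kx_l^{\rm T}+x_lx_k^{\rm T}$, where $x_k$ lists the values of $u_k$ at the $N$ times, followed by a zero.

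We have $\Sigma_+\ge I$ and $\Sigma_+\ge k^{-a}x_kx_k^{\rm T}/2$. Hence $x_k^{\rm T}\Sigma_+^{-1}x_k\le2(N\wedge k^a)$, and similarly for $l$. The information for $\vartheta_{kl}$ is at most twice the product of these two quadratic forms. Thus
$$
J_1\lesssim KL(N\wedge K^a)(N\wedge L^a).
$$

*The test statistics.* Take
$$
W_{kl}=\sum_{i\ne j}U_iu_k(T_i)u_l(T_j).
$$
For $|c|=1$, let $h(t,t')=\sum c_{kl}u_k(t)u_l(t')$ and $\bar h(t')=\int X^*(t)h(t,t')\,{\rm d}t$. Then
$$
\sum c_{kl}W_{kl}=(M-1)\sum_j\bar h(T_j)+\sum_{i\ne j}\{U_ih(T_i,T_j)-\bar h(T_j)\}.
$$
Given $X^*$, the first sum is centred and the second is a degenerate U-statistic. The second moment is therefore $O(M^3K^{-a}+M^2)$. Since $K^a\ge M$, we may take $H\asymp M^2$.

*The score of the new observation.* Fix $T$ and $\vartheta$. The coefficient vector of $W_{kl}$ is
$$
\Big\{\sum_ju_l(T_j)\Big\}u_k(T)-(u_ku_l)(T),
$$
which lies in ${\rm span}\{u_p(T):p\le5K\}$. We can thus write $W_\alpha=\sum_{p\le5K}c_{\alpha p}Z_p$, where each $Z_p$ is zero or standard normal, and $\sum_pc_{\alpha p}^2=E_\vartheta(W_\alpha^2\mid T)$.

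The variable $Q_p=\sum_\alpha c_{\alpha p}\dot l_\alpha$ is a centred Gaussian quadratic form. Its variance is half the squared Hilbert–Schmidt norm of $\Sigma^{-1/2}\Psi\dot A\Psi^{\rm T}\Sigma^{-1/2}$, where $\dot A$ is the derivative of $A$ in the direction $(c_{\alpha p})_\alpha$. Since $\Psi^{\rm T}\Sigma^{-1}\Psi\le2I$, this variance is $O\{(KL)^a\sum_\alpha c_{\alpha p}^2\}$.

A centred Gaussian quadratic form has fourth moment at most 15 times its squared variance. The Cauchy–Schwarz inequality now gives
$$
E\Big(\sum_\alpha W_\alpha\dot l_\alpha\Big)^2\le5K\sum_pE(Z_p^2Q_p^2)\lesssim K(KL)^a\sum_\alpha EW_\alpha^2\lesssim M^2K(KL)^{a+1}.
$$

*The numerator.* Fix $\vartheta$. Since $\Sigma w=\mathbf 1$, we have $\Sigma\,\partial_{kl}w=-(\partial_{kl}\Sigma)w$. Put
$$
\mathsf K_{ij}=\sum_ku_k(T_i)u_k(T_j),\qquad \mathsf L_{ij}=\sum_lu_l(T_i)u_l(T_j).
$$
Then
$$
E\sum_{k,l}W_{kl}\partial_{kl}\theta_M=-E\,w^{\rm T}y,\qquad y_p=\sum_{i\ne j}(\mathsf K_{ii}\mathsf L_{jp}+\mathsf K_{ip}\mathsf L_{ij})\quad(p\le M).
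$$

For fixed $i$, the terms with $j\notin\{i,p\}$ are independent and centred given $(T_i,T_p)$. Each has $L^2$ norm $O(KL^{1/2})$.

Each of the $M-1$ terms with $j=p$ has mean $KL$, because the two index blocks are disjoint. Each has standard deviation $O(KL^{1/2})$, because the functions $u_k^2-1$ are bounded and orthogonal. Hence
$$
Ey_p=(M-1)KL,\qquad E|y-Ey|^2\lesssim M^4K^2L .
$$

The entries of $\Sigma$ are bounded, so
$$
\mathbf 1^{\rm T}w=\mathbf 1^{\rm T}\Sigma^{-1}\mathbf 1\ge M^2/(\mathbf 1^{\rm T}\Sigma\mathbf 1)\ge c_1>0.
$$
By the last bound in Lemma 1,
$$
E\,w^{\rm T}y=(M-1)KL\,E\mathbf 1^{\rm T}w+E(w-\mathbf 1/M)^{\rm T}(y-Ey)\ge c_1(M-1)KL-c_2MK(dL)^{1/2}.
$$
The constants $c_1,c_2$ do not depend on $c_0$. Since $M\ge2$, the right-hand side is $\gtrsim MKL$ for large $c_0$, uniformly in $\vartheta$.

*Conclusion.* Lemma 6 bounds the minimax regret below by a constant times
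$$
\frac{KL}{K(KL)^a+n(N\wedge K^a)(N\wedge L^a)} .
$$
The choice $K=L\asymp d\vee K_2$ gives $(d\vee K_2)^{1-2a}$. The choice $L\asymp d$, $K\asymp d\vee K_1$ gives $d^{1-a}(d\vee K_1)^{-a}$. The sum of these two quantities is at least $R_C$. ∎

*Proof of the bound $R_\beta$.* Let $C=\Lambda$ and $\beta=\sum_{K<k\le2K}\vartheta_ku_k$. Give the $\vartheta_k$ independent squared-cosine priors on $[-(2K)^{-b},(2K)^{-b}]$. Then $J_\pi\lesssim K^{1+2b}$.

The law of $(T,U)$ does not depend on $\vartheta$, so $\dot l_k=0$. Take $W_k=u_k(T)^{\rm T}U$. Then we may take $H\asymp M^2K^{-a}+M$, and $E(W_k\partial_k\theta_M)=Mk^{-a}$.

Given a training subject's times and measurements, the response is normal. Its variance is $1+\langle C_T\beta,\beta\rangle$, where $C_T\le\Lambda$ is the conditional covariance of the curve. The $\vartheta_k$-derivative of its mean has second moment at most $2k^{-2a}(N\wedge k^a)$, by the quadratic-form bound used above. The squared derivative of its variance is at most $4k^{-a}\langle\Lambda\beta,\beta\rangle\lesssim K^{-2a}$. Hence $J_1\lesssim K^{1-2a}(N\wedge K^a)$.

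Lemma 6 gives a lower bound of order
$$
\frac{K(M\wedge K^a)}{K^{2a+2b}+n(N\wedge K^a)} .
$$
By (2), the choice $K=m$ gives the second term of $R_\beta$. For $K=\lfloor m\wedge d\rfloor$ the denominator is $O(nK^a)$, which gives the first term. This completes the proof of Theorem 4. ∎

*Proof of the corollaries.* Let $M=N$, so that $R_\beta\asymp m/n$.

If $N\le n^a$, then $d\le K_2$, and $(dK_1)^{a+1}=dK_2^{2a+1}\le K_2^{2a+2}$. Thus
$$
d^{1-a}K_1^{-a}=dK_1/(nN^2)\le K_2^{1-2a},
$$
and $R_C\asymp K_2^{1-2a}$. If $N>n^a$, both $R_C$ and $K_2^{1-2a}$ are at most $1/n$. This proves (3).

The first term of (3) equals the ideal order at $N=n^{\gamma_0}$. It equals $n^{-1}(nN)^{1/(2a+2b)}$ at $N=n^{\gamma_1}$. The second term increases until $N=n^{\gamma_2}$, where it reaches the ideal order. Finally, $\gamma_0<\gamma_2$ is equivalent to $b<a^2-a/2+1/4$. Corollary 1 follows.

For bounded $M$, regret of order $1/n$ requires $(nN)^{-a/(a+1)}\lesssim1/n$, that is, $N\gtrsim n^{1/a}$. Conversely, this condition implies $K_2^{1-2a}\lesssim1/n$ and $m\lesssim N$, so $R_C+R_\beta\asymp1/n$. This proves Corollary 2. ∎

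## References

Ayme, A., Boyer, C., Dieuleveut, A. & Scornet, E. (2022). Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.

Bousquet, O. & Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2**, 499–526.

Cai, T. T. & Hall, P. (2006). Prediction in functional linear regression. *Ann. Statist.* **34**, 2159–2179.

Cai & Li (2026). Preprint, as described in Yan & Yao (2026b).

Cardot, H. & Johannes, J. (2010). Thresholding projection estimators in functional linear models. *J. Mult. Anal.* **101**, 395–408.

Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam: North-Holland, pp. 317–366.

Feldman, V. & Vondrák, J. (2018). Generalization bounds for uniformly stable algorithms. *Adv. Neural Info. Proces. Syst.* **31**.

Gajardo, A., Dai, X. & Müller, H.-G. (2021). Predictive distributions and the transition from sparse to dense functional data. arXiv:2109.02236.

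Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Hall, P. & Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35**, 70–91.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Prob.* **22**, 1679–1706.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. New York: Springer.

Yan, S. & Yao, F. (2026a). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yan, S. & Yao, F. (2026b). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. & Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. *Ann. Statist.* **33**, 2873–2903.

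Zhou, H., Yao, F. & Zhang, H. (2023). Functional linear regression for discretely observed data: from ideal to reality. *Biometrika* **110**, 381–393.
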